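# Indistinguishable Equilibria and the Limits of Learning from Strategic Negotiations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network formation game of Jalan and Chakrabarti, some agents misstate their beliefs to obtain better contracts. A learner sees the exact contract sizes, the covariance of returns, and the agents' features, but not the payments. Her goal is to recover the symmetrized true beliefs. We determine exactly how many strategic agents she can tolerate.

Our main result concerns two symmetrized belief matrices with nonzero diagonal entries, each with its own strategic set. Some covariance gives both the same Nash equilibrium network if and only if they agree on the diagonal and between all agents whose honest or strategic status is the same in both. Consequently, in the worst case over covariances, Nash play has the same learning threshold as arbitrary undominated play. We give this threshold for every feature matrix of full column rank with no zero row.

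For $n$ agents in two equal communities, the known guarantee of $n/136$ strategic agents improves to any number below $n/4$, and no further. For large $n$ divisible by $4$, the lower bound holds at a Nash equilibrium whose covariance has condition number $3$. For generic $d$-dimensional features and undominated play, all agents may be strategic if $d(d+1)/2\le n$, and fewer than half otherwise. Finally, for $d\le n-2$ and fixed beliefs with nonzero diagonal entries, one linear system recovers any strategic set from Nash play for almost every covariance.

## 1 Introduction

A network of contracts carries information about the firms that signed them. A regulator may study interbank positions to find out what banks expect of each other. A new entrant may study past trades before making its first offer. But contracts record what firms claimed during bargaining, and firms can profit from false claims.

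Jalan and Chakrabarti [JC24] model this situation. In their game, $n$ mean-variance agents form bilateral contracts, and an unknown subset $S$ negotiates from false beliefs. When beliefs are bilinear in known features, they recover the symmetrized beliefs by robust regression, provided that $S$ is small. For two equal communities, their sufficient condition is $|S|\le n/136$. They give no lower bound, and their experiments suggest that many more strategic agents can be handled. So we ask:

> (Q1) What is the largest number of strategic agents that any learner can tolerate?

Robust regression treats the false beliefs as arbitrary errors. A lower bound built from arbitrary errors says little about rational agents, who might never choose those errors. At a Nash equilibrium, each agent's entire misreport is determined by her own contracts and the covariance of returns, and the learner knows both. The only thing left unknown about the misreports is one bit per agent, namely whether she is strategic. This raises a second question:

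> (Q2) Can agents who play an exact Nash equilibrium hide the truth from a learner who knows the game?

We answer both questions for the learner of [JC24], who sees contract sizes without noise and does not see payments.

**A characterization of indistinguishable equilibria.** A rational agent never misreports the return on her own self-investment. When these returns are nonzero, we show that this is the only restriction that equilibrium play imposes across all covariances (Theorem 3.4). Every other distortion of the strategic rows and columns, of any size and sign pattern, is the exact Nash outcome for some covariance. Moreover, one covariance can serve two competing explanations at once. The construction uses widely separated variances.

**Exact thresholds.** For every feature matrix of full column rank with no zero row, we find the number of strategic agents that can be tolerated in the worst case over covariances (Theorem 4.3). We do so for arbitrary, undominated, and Nash play, and the last two thresholds always coincide. With $K\ge2$ equal communities, all three conditions are $|S|<n/(2K)$. For large communities of even size, a separate well-conditioned example attains this bound (Proposition 4.7).

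**Learning beyond the worst case.** Fix beliefs with nonzero self-investment returns and at most $n-2$ features. For almost every covariance, a linear system recovers $S$ and the symmetrized beliefs from Nash play, even if everyone is strategic (Theorem 5.1). We also settle the average-case relaxation suggested in [JC24] for a fixed number of equal communities. Against a uniformly random strategic set that plays arbitrarily, the limiting tolerable fraction is $1/2$ (Proposition 5.3).

## 2 Background and Related Work

**Learning from manipulated networks.** The closest result is Proposition 5.5 of [JC24], which applies the Torrent algorithm [BJK15]. Jalan and Papachristou [JP26] use the same approach for opinion dynamics. Both guarantees require a small strategic fraction and spectral conditions on the features, and neither uses the equilibrium conditions. Jalan, Chakrabarti, and Sarkar [JCS24] note that beliefs are not identifiable from an honest network when the covariance is unknown. Our lower bounds hold with a known covariance.

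**Arbitrary corruptions.** Unique decoding up to half the minimum distance is classical; see [CT05] for decoding over the reals. Errors confined to a few rows and columns are studied in [Rot91], and row-by-column decoding goes back to [Eli54]. Node corruptions in random graphs are treated in [AJK+22, LM22, CDHT25], where the barrier at one half is familiar. Our statements about arbitrary play adapt these ideas and serve as a baseline. Our main contribution concerns equilibrium play, where the errors cannot be chosen freely.

**Identification in games.** Recovering values from first-order conditions is standard in auctions [GPV00]. Whether market data can separate competitive from strategic conduct is an old question in industrial organization [Bre82, Lau82, BH14]. Algorithm 1 follows this tradition, with features in the role of exclusion restrictions. The rule that traders shade their demands by their price impact is standard in thin markets [MR17], and misreported beliefs in risk sharing are studied in [AK17]. We are not aware of an analogue of Theorem 3.4 in this literature.

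**Notation.** We write $e_k$ for a standard basis vector, $\Pi_k=I-e_ke_k^T$, and $\mathbf 1_S$ for the indicator vector of $S\subseteq[n]$. The $j$th entry of a vector $v_k$ is $v_{k;j}$. The symmetric difference of two sets is $S\triangle\tilde S$. Norms are Euclidean or spectral, except that $\|v\|_0$ counts nonzero entries.

**Background: the negotiation game [JC24].** Contract sizes form a symmetric matrix $W$ with columns $w_k$, and $W_{kk}$ is agent $k$'s self-investment. Unit payments form an antisymmetric matrix $P$. Agent $k$ believes that mean returns are $\mu_k=Me_k$, and all agents share a covariance $\Sigma\succ0$. As in the learning problem of [JC24], all risk aversions equal one. Thus agent $k$ has utility
$$g_k=w_k^T(\mu_k-Pe_k)-w_k^T\Sigma w_k .$$

Each $k\in S$ announces a position $\mu_k'=\mu_k+\delta_k$, and the others have $\delta_k=0$. Let $M'$ have columns $\mu'_k$. The outcome is the unique pair $(W,P)$ satisfying
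$$M'-P=2\Sigma W. \tag{1}$$
Adding (1) to its transpose gives
$$H':=M'+M'^T=2(\Sigma W+W\Sigma). \tag{2}$$
Given $\Sigma$, observing $W$ is therefore the same as observing $H'$. The learner wants $H:=M+M^T$. Nash equilibria of this game are pure [JC24, Corollary 3.9], so we consider only pure equilibria.

## 3 Indistinguishable Equilibria

We begin by rewriting the equilibrium conditions of [JC24, Theorem 3.7] in terms of quantities that the learner can compute. Proofs appear in the Appendix.

**Definition 3.1 (Price impact).** Let $J_k$ be the symmetric matrix such that
$$v^TJ_kv=\min\Big\{\sum_{j\ne k}(Ze_j)^T\Sigma (Ze_j)\;:\;Z=Z^T,\ Ze_k=v\Big\}.$$
Given $\Sigma$ and $W$, define $a_k=2J_kw_k$ and $A_k=a_ke_k^T+e_ka_k^T$.

In words, $v^TJ_kv$ is the least total risk that the other agents must bear when agent $k$ holds the contracts $v$.

**Proposition 3.2 (Equilibrium equation).** Agent $k$ is best responding if and only if $\delta_k=-a_k$. The Nash equilibrium network is the unique symmetric solution $W$ of
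$$H=2(\Sigma W+W\Sigma)+\sum_{k\in S}A_k. \tag{3}$$

We denote this network by $W(H,S,\Sigma)$. Next, call a position *undominated* if no other position is strictly better against all positions of the other agents.

**Proposition 3.3 (Truthful self-investment).** A position is undominated if and only if $\delta_{k;k}=0$. Any other position can be improved by $\delta_{k;k}^2/(4\Sigma_{kk})$, whatever the others announce.

For two-agent equilibria, truthful self-investment was observed in the appendix of [JC24]. Proposition 3.3 shows that $H'$ and $H$ have the same diagonal for every $n$, even if rational agents are wrong about each other's choices.

Our main theorem shows that, without further assumptions on $\Sigma$, equilibrium play imposes no other restriction.

**Theorem 3.4 (Indistinguishable equilibria).** Let $H,\tilde H$ be symmetric $n\times n$ matrices with $H_{ii}\neq0$ for all $i$, and let $S,\tilde S\subseteq[n]$. There is a covariance $\Sigma\succ0$ with
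$$W(H,S,\Sigma)=W(\tilde H,\tilde S,\Sigma)$$
if and only if

1. $H_{ii}=\tilde H_{ii}$ for all $i$, and
2. $H_{ij}=\tilde H_{ij}$ for all $i,j\notin S\triangle\tilde S$.

When these conditions hold, all pairwise correlations in $\Sigma$ can be made arbitrarily small.

Taking $\tilde S=\emptyset$ gives the following.

**Corollary 3.5 (Every undominated distortion is an equilibrium).** Let $H$ have nonzero diagonal entries. If the agents in $S$ can produce $H'$ by undominated positions, then for some covariance they produce $H'$ at the Nash equilibrium.

Some nondegeneracy assumption is needed, because $H=0$ gives $W=0$ for every $S$ and $\Sigma$.

The difficulty in proving Theorem 3.4 is that a single pair $(\Sigma,W)$ must satisfy (3) twice, and each $J_k$ depends on all of $\Sigma$. We give agent $i$ variance $\tau^{-i}$, placing the agents of $S\triangle\tilde S$ last. After rescaling, the equations converge as $\tau\to0$ to a triangular system that can be solved explicitly. A fixed-point argument then gives an exact solution for small $\tau>0$.

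## 4 How Many Strategic Agents Can Be Tolerated

We use the feature model of [JC24, Definition 5.1]. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^T$, and $M=XBX^T$ for an unknown $B$. Hence
$$H=X\Theta X^T,\qquad \Theta:=B+B^T.$$
From now on, $X$ has rank $d$ and no zero row.

**Definition 4.1 (Tolerance).** Fix $X$ and a class of play: arbitrary, undominated, or Nash. An integer $s$ is *tolerable* if some function of $(X,\Sigma,W)$ returns $\Theta$ for every $\Sigma\succ0$, every $B$, every $S$ with $|S|\le s$, and every play in the class. There is no limit on computation.

**Definition 4.2 (Feature distances).** Let $\kappa(X)=\min_{u\ne0}\|Xu\|_0$. Let $\kappa^\circ(X)$ be the least size of a set $T\subseteq[n]$ for which some symmetric $D\ne0$ satisfies
$$x_i^TDx_j=0\quad\text{whenever } i=j \text{ or } i,j\notin T. \tag{4}$$
If there is no such set, let $\kappa^\circ(X)=\infty$.

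**Theorem 4.3 (Exact thresholds).**

1. Under arbitrary play, $s$ is tolerable if and only if $2s<\kappa(X)$.
2. Under undominated play, $s$ is tolerable if and only if $2s<\kappa^\circ(X)$.
3. Under Nash play, $s$ is tolerable if and only if $2s<\kappa^\circ(X)$.

When $s$ is not tolerable, there are pairs of instances with the same $(X,\Sigma,W)$ whose parameters $\Theta$ are arbitrarily far apart. In parts 1 and 2, such pairs exist for every $\Sigma$. In part 3, the covariance depends on the pair.

If $\kappa^\circ(X)=\infty$, the learner only has to solve the linear equations
$$x_i^T\Theta x_i=4(\Sigma W)_{ii},\qquad i\in[n]. \tag{5}$$
Part 1 is attained with $n^{O(d)}$ arithmetic operations, and by majority votes in a block model (Lemma A.4). In the remaining cases, our learner searches over strategic sets.

**Corollary 4.4 (Block models).** Let the rows of $X$ indicate membership in $K\ge2$ communities, the smallest of size $n_{\min}$. In all three classes of play, $s$ is tolerable if and only if $s<n_{\min}/2$.

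For two equal communities, the threshold is $n/4$, compared with the guarantee of $n/136$ in [JC24, Example 5.4]. For $K$ equal communities, the calculation in that example requires a corrupted fraction of entries $\beta$ with $16\beta<K^{-2}-\beta$. This forces $s<n/(17K^2)$, while the true threshold is $n/(2K)$.

**Corollary 4.5 (Generic features).** Let $n\geq d$. Suppose the rows of $X$ are independent, and $\Pr[x_i^TDx_i=0]=0$ for every $i$ and every fixed symmetric $D\ne0$. Almost surely, $\kappa(X)=n-d+1$ and
$$\kappa^\circ(X)=\begin{cases}\infty & \text{if } \binom{d+1}2\le n,\\[2pt] n-r&\text{otherwise,}\end{cases}$$
where $r\ge1$ is the largest integer with $\binom r2<\binom{d+1}2-n$.

This covers the Dirichlet features in the experiments of [JC24], where $n=100$. For $d\le13$, Eq. (5) recovers $\Theta$ from undominated play even if all $100$ agents are strategic. For $d=14$, the largest tolerable number falls to $48$, even under Nash play.

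The covariances built for Theorem 3.4 are badly conditioned. The next example shows that the block model threshold does not depend on this.

**Example 4.6 (A divided community).** Take $K\ge2$ communities of size $2m$. Split the first into halves $S_+$ and $S_-$, and call the second $Q$. Define
$$f=\mathbf 1_{S_+}-\mathbf 1_{S_-},\qquad g=\mathbf 1_Q,\qquad \Sigma=I+\frac{fg^T+gf^T}{4m}.$$
All variances are one, all correlations have size at most $1/(4m)$, and the eigenvalues of $\Sigma$ are $1/2$, $1$, and $3/2$.

**Proposition 4.7.** In Example 4.6, for all sufficiently large $m$, there are parameters $\Theta_+,\Theta_-$ such that
$$W(X\Theta_+X^T,S_+,\Sigma)=W(X\Theta_-X^T,S_-,\Sigma).$$
They vanish outside their leading $2\times2$ blocks. As $m\to\infty$, these blocks converge to
$$\begin{bmatrix}6&3\\3&-50\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}6&-3\\-3&-50\end{bmatrix}.$$

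**The sign of the returns from trade is hidden.** Both explanations have exactly $n/(2K)$ strategic agents. In one, a contract between the first two communities has a positive joint expected return. In the other, this return is negative.

**The strategic agents are hidden too.** The two strategic sets are disjoint, and each of their members misreports by an amount bounded away from zero. Any agent accused under one explanation is honest under the other.

## 5 Learning Beyond the Worst Case

Under Nash play, the learner can compute every $A_k$ without knowing $S$. If $X^Tu=0$, then $Hu=0$, and (3) gives
$$\sum_{k\in S}A_ku=-H'u.$$
These are $n$ linear equations in the $n$ entries of $\mathbf 1_S$.

> **Algorithm 1: Learning from Nash play**
>
> **Input:** $X$, $\Sigma$, $W$, and a vector $u$ with $X^Tu=0$.
>
> 1. Compute $H'$ by (2), and $A_1,\dots,A_n$ by Definition 3.1.
> 2. Set $G\gets[A_1u,\dots,A_nu]$ and solve $Gz=-H'u$.
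> 3. Set $\hat S\gets\{k:z_k=1\}$.
> 4. Solve $X\hat\Theta X^T=H'+\sum_kz_kA_k$.
>
> **Output:** $\hat\Theta$ and $\hat S$.

**Theorem 5.1 (Almost every covariance).** Fix $X$ and $\Theta$ with $x_i^T\Theta x_i\ne0$ for all $i$. Fix a vector $u$ with $X^Tu=0$ and at least three nonzero entries; one exists whenever $d\le n-2$. For all $\Sigma\succ0$ outside a set of Lebesgue measure zero, and for every $S\subseteq[n]$, Algorithm 1 recovers $(\Theta,S)$ from the Nash equilibrium network.

The condition on $d$ is nearly the best possible. If $d=n$, then by (3) every network is consistent with every strategic set. The theorem also shows that the worst case over $\Sigma$ is essential in part 3 of Theorem 4.3.

**Remark 5.2.** Outside equilibrium, $S$ cannot be recovered in general even if $\Theta$ is known. If the only misreport concerns the contract between agents $1$ and $2$, either agent could have made it. The guarantee for $\hat S$ in the appendix of [JC24] therefore needs an additional assumption on which entries are misreported.

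Section 6.1 of [JC24] suggests that a random strategic set may be easier to handle than a worst-case one. This is true, up to a limit.

**Proposition 5.3 (Random strategic sets).** Let $S$ be uniform among sets of size $s$. Its members may coordinate on arbitrary positions after seeing $S$.

1. If $s\le(1/2-\eta)n$ with $\eta>0$, the decoder of Lemma A.4 recovers $\Theta$ with probability at least $1-(n+1)^{d-1}e^{-2\eta^2\kappa(X)}$.
2. If $s\ge n/2$, then for every $\Sigma$ and every $\Theta\ne\tilde\Theta$, the strategic agents can make the distribution of $W$ the same under both parameters.

For a fixed number $K$ of equal communities and $n\to\infty$, randomness thus raises the tolerable fraction from $1/(2K)$ to $1/2$.

## 6 Conclusions and Future Work

We found the exact number of strategic agents that a learner can tolerate in the noiseless feature model of [JC24]. Knowing that agents avoid dominated positions can help greatly, because they then report self-investment returns truthfully. Knowing that they play a Nash equilibrium does not raise the threshold further in the worst case over covariances. For fixed nondegenerate beliefs and a typical covariance, however, it removes the threshold.

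Several questions remain. We do not know which pairs in Theorem 3.4 can be realized with a bounded condition number. Observed payments would give the learner more equations, and our Nash lower bounds do not cover that setting. Finally, noise rates for Algorithm 1 would require bounds on the least singular value of $G$.

## A Proofs and Additional Results

### A.1 Proof of Proposition 3.2

**Lemma A.1.** For every $\Sigma\succ0$ and every $k$:

1. $\Pi_k/(\Sigma^{-1})_{kk}\preceq J_k\preceq\Sigma_{kk}\Pi_k$. In particular, the kernel of $J_k$ is spanned by $e_k$, and $a_{k;k}=0$.
2. Adding $v$ to agent $k$'s position changes $w_k$ by $\frac12(\Sigma+J_k)^{-1}v$.
3. $J_k$ is a rational function of $\Sigma$ with no poles on the positive definite cone.

*Proof.* For the upper bound in part 1, take $Z$ to vanish outside row and column $k$ in Definition 3.1. For the lower bound, note that the $k$th entry of $Ze_j$ is $v_j$. The Cauchy–Schwarz inequality then gives $(Ze_j)^T\Sigma(Ze_j)\ge v_j^2/(\Sigma^{-1})_{kk}$. Now sum over $j\neq k$.

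By (2), adding $v$ to agent $k$'s position changes $W$ by the symmetric solution $Z_v$ of
$$2(\Sigma Z_v+Z_v\Sigma)=ve_k^T+e_kv^T.$$
Define $R_k$ by $R_kv=Z_ve_k$, and let $q(Z)=\operatorname{tr}(Z\Sigma Z)=\sum_j(Ze_j)^T\Sigma(Ze_j)$. For every symmetric $V$,
$$\operatorname{tr}\big(V(\Sigma Z_v+Z_v\Sigma)\big)=v^TVe_k. \tag{6}$$
The left side is the derivative of the convex function $q$ at $Z_v$ in direction $V$. It vanishes if $Ve_k=0$. So $Z_v$ minimizes $q$ among symmetric matrices with the same $k$th column.

Taking $V=Z_{v'}$ in (6) shows that $R_k$ is symmetric. Taking $V=Z_v$ gives $v^TR_kv=2q(Z_v)$, which is positive for $v\ne0$. Hence, for $w=R_kv$,
$$w^T(\Sigma+J_k)w=q(Z_v)=\tfrac12w^TR_k^{-1}w.$$
Thus $R_k^{-1}=2(\Sigma+J_k)$, which proves part 2. Part 3 follows because both $Z\mapsto\Sigma Z+Z\Sigma$ and $R_k$ are invertible for all $\Sigma\succ0$. ∎

*Proof of Proposition 3.2.* By (1), $g_k=-\delta_k^Tw_k+w_k^T\Sigma w_k$. Fix the other positions, and let $w^0$ be agent $k$'s contracts when she is honest. By Lemma A.1,
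$$\delta_k=2(\Sigma+J_k)(w_k-w^0),$$
so she can equivalently choose $w_k$. As a function of $w_k$, her utility has Hessian $-2(\Sigma+2J_k)\prec0$ and gradient
$$-\delta_k-2(\Sigma+J_k)w_k+2\Sigma w_k=-\delta_k-a_k.$$
This proves the best-response condition.

Substituting this condition into (2) gives (3). Conversely, if $W$ solves (3), the misreports $\delta_k=-a_k$ for $k\in S$ produce $W$ and are mutual best responses.

The right side of (3) is linear in $W$. Its trace inner product with $W$ is $4q(W)+4\sum_{k\in S}w_k^TJ_kw_k$, which is positive for $W\ne0$. So (3) has exactly one symmetric solution. ∎

### A.2 Proof of Proposition 3.3

Add $2t\Sigma e_k$ to agent $k$'s position. By (1), $P$ is unchanged and $W$ becomes $W+te_ke_k^T$. Since $\mu_k-Pe_k-2\Sigma w_k=-\delta_k$, her utility changes by
$$-t\delta_{k;k}-t^2\Sigma_{kk}.$$
The choice $t=-\delta_{k;k}/(2\Sigma_{kk})$ gives the stated gain, and does not depend on the other positions.

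Conversely, suppose $\delta_{k;k}=0$. By Lemma A.1, there is a vector $v$ with $-2J_kv=\delta_k$. Since $J_ke_k=0$, we may adjust its $k$th entry so that $2(\Sigma v)_k=\mu'_{k;k}$. Choose a symmetric $W$ with $We_k=v$. Choose an antisymmetric $P$ with $Pe_k=\mu_k'-2\Sigma v$, which is possible because this vector has $k$th entry zero.

Then $M'=P+2\Sigma W$ has $k$th column $\mu'_k$. By Proposition 3.2, this column is a best response to the other columns. So it is undominated. ∎

### A.3 Proof of Theorem 3.4

Let $C$ be lower triangular with unit diagonal, and let $Y$ be lower triangular. Together they have $n^2$ free entries. For $\tau\in(0,1)$, define symmetric matrices $\Sigma$ and $W$ by
$$\Sigma_{ij}=\tau^{-j}C_{ij},\qquad W_{ij}=\tau^{i}Y_{ij}\qquad(i\ge j). \tag{7}$$

**Lemma A.2 (Triangular limit).** On any compact set of pairs $(C,Y)$, we have $\Sigma\succ0$ for all small $\tau$. The following limits hold uniformly on that set as $\tau\to0$.

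1. The correlation matrix of $\Sigma$ tends to $I$, and $\tau^kJ_k\to\Pi_k$.
2. $\Sigma W\to CY$.
3. For each fixed $z\in\mathbb R^n$ and $i>j$, we have $\big(\sum_kz_kA_k\big)_{ij}\to2z_iY_{ij}$.

*Proof.* For $i>j$, the correlation is $\tau^{(i-j)/2}C_{ij}$, which tends to zero. So $\Sigma\succ0$ for small $\tau$. The product $\Sigma_{kk}(\Sigma^{-1})_{kk}$ is a diagonal entry of the inverse correlation matrix, so it tends to one. Since $\Sigma_{kk}=\tau^{-k}$, Lemma A.1 gives
$$\frac{\Pi_k}{\Sigma_{kk}(\Sigma^{-1})_{kk}}\preceq\tau^kJ_k\preceq\Pi_k.$$
This proves part 1.

The term $\Sigma_{i\ell}W_{\ell j}$ is an entry of $C$ times an entry of $Y$ times $\tau^{\max(\ell,j)-\min(i,\ell)}$. The exponent is nonnegative, and is zero exactly when $j\le\ell\le i$. In that case, the term equals $C_{i\ell}Y_{\ell j}$. Summing over $\ell$ proves part 2.

Finally, write $a_k=2(\tau^kJ_k)(\tau^{-k}w_k)$. The $j$th entry of $\tau^{-k}w_k$ equals $Y_{kj}$ for $j\le k$, and equals $\tau^{j-k}Y_{jk}$ for $j>k$. By part 1, $a_{k;j}\to2Y_{kj}$ for $j<k$, and $a_{k;j}\to0$ for $j>k$. Part 3 follows from
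$$\Big(\sum_kz_kA_k\Big)_{ij}=z_ia_{i;j}+z_ja_{j;i}. \tag{8}$$
∎

The next lemma lets us impose $\binom n2$ exact side conditions on an equilibrium by choosing the covariance.

**Lemma A.3 (Prescribing an equilibrium).** Fix a symmetric $H$ with nonzero diagonal entries, a set $S$, and numbers $(Y^*_{ij})_{i>j}$. Let $\Psi_\tau(C,Y)\in\mathbb R^{\binom n2}$. Suppose that on each compact set, $\Psi_\tau$ is defined and continuous for small $\tau$, and
$$\Psi_\tau(C,Y)\to(Y_{ij}-Y^*_{ij})_{i>j}$$
uniformly. Then there is a compact set that, for every sufficiently small $\tau$, contains a pair $(C,Y)$ with $\Psi_\tau(C,Y)=0$ whose matrices (7) satisfy $\Sigma\succ0$ and $W=W(H,S,\Sigma)$.

*Proof.* Let $\Phi_\tau(C,Y)$ list the entries $i\ge j$ of the right side of (3). Put $F_\tau=(\Phi_\tau,\Psi_\tau)$, which takes values in $\mathbb R^{n^2}$. On each compact set, $F_\tau$ is continuous for small $\tau$ by Lemma A.1.

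Every $A_k$ has zero diagonal. So by Lemma A.2, $F_\tau$ converges uniformly on compact sets to $F_0=(\phi,\psi)$, where
$$\phi_{ii}=4Y_{ii},\qquad \phi_{ij}=2(CY)_{ij}+2\,\mathbf 1_{\{i\in S\}}Y_{ij},\qquad\psi_{ij}=Y_{ij}-Y^*_{ij}\qquad(i>j).$$

The map $F_0$ is a homeomorphism from $\{Y_{ii}\ne0\ \forall i\}$ onto the open set $\mathcal O=\{\phi_{ii}\neq0\ \forall i\}$. To invert it, first read off $Y$ from $\psi$ and the $\phi_{ii}$. The remaining $\phi_{ij}$ then determine the lower triangular matrix $L=CY$, whose diagonal equals that of $Y$. Finally, $C=LY^{-1}$, which is lower triangular with unit diagonal. Each step is continuous on $\mathcal O$.

The target $b=((H_{ij})_{i\ge j},0)$ lies in $\mathcal O$. Choose a closed ball $\mathcal B\subset\mathcal O$ of positive radius centered at $b$. The set $F_0^{-1}(\mathcal B)$ is compact. By uniform convergence on this set, for small $\tau$ the continuous map
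$$v\mapsto b+v-F_\tau(F_0^{-1}(v))$$
sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $v$. The pair $(C,Y)=F_0^{-1}(v)$ satisfies $F_\tau(C,Y)=b$. This says that $\Psi_\tau=0$ and that (3) holds. ∎

*Proof of Theorem 3.4.* Let $z=\mathbf 1_S-\mathbf 1_{\tilde S}$, $T=S\triangle\tilde S$, and $E=H-\tilde H$. By Proposition 3.2, the network $W=W(H,S,\Sigma)$ also equals $W(\tilde H,\tilde S,\Sigma)$ if and only if
$$\sum_kz_kA_k=E. \tag{9}$$
By (8) and Lemma A.1, the left side vanishes on the diagonal and on $T^c\times T^c$. So conditions 1 and 2 are necessary.

Now assume both conditions. Relabel the agents so that $T$ consists of the largest indices. For $i>j$, define
$$(\Psi_\tau)_{ij}=\begin{cases}\dfrac{z_i}2\Big(\sum_kz_kA_k-E\Big)_{ij}&i\in T,\\[6pt] Y_{ij}&i\notin T.\end{cases}$$
We have $z_i^2=1$ on $T$ and $z_i=0$ elsewhere. By Lemma A.2, $(\Psi_\tau)_{ij}\to Y_{ij}-z_iE_{ij}/2$ uniformly on compact sets. So for every small $\tau$, Lemma A.3 gives $\Sigma\succ0$ and $W=W(H,S,\Sigma)$ with $\Psi_\tau=0$.

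It remains to check (9), and by symmetry we may take $i\ge j$.

- If $i>j$ and $i\in T$, it holds because $\Psi_\tau=0$.
- If $i>j$ and $i\notin T$, then $j\notin T$ by our labeling. Both sides vanish by (8) and condition 2.
- If $i=j$, both sides vanish by Lemma A.1 and condition 1.

The solutions $(C,Y)$ lie in a fixed compact set, so the correlations tend to zero with $\tau$. ∎

### A.4 Proof of Theorem 4.3 and Its Corollaries

*Proof of Theorem 4.3.* **Sufficiency.** Suppose $(\Theta,S)$ and $(\tilde\Theta,\tilde S)$ explain the same observation, with $|S|,|\tilde S|\le s$. Put $D=\Theta-\tilde\Theta$ and $T=S\cup\tilde S$. Both explanations agree with $H'$ on $T^c\times T^c$. So $x_i^TDx_j=0$ for $i,j\notin T$.

If $2s<\kappa(X)$, the rows outside $T$ span $\mathbb R^d$, and therefore $D=0$. Under undominated or Nash play, both explanations also agree with $H'$ on the diagonal. Then (4) holds, and $2s<\kappa^\circ(X)$ forces $D=0$. In each case, the learner may return the parameter of any consistent explanation.

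**Necessity in parts 1 and 2.** The agents in $S$ can produce any symmetric $H'$ that agrees with $H$ on $S^c\times S^c$. To do so, each $k\in S$ sets
$$\delta_{k;j}=\begin{cases}(H'-H)_{jk}&j\notin S,\\ (H'-H)_{jk}/2&j\in S.\end{cases}$$
These positions are undominated if $H'$ and $H$ have the same diagonal.

For part 1, choose $u\neq0$ such that the support $T$ of $Xu$ has size at most $2s$, and let $D=uu^T$. For part 2, choose $T$ and $D$ from (4) with $|T|\le2s$. Partition $T$ into sets $S,\tilde S$ of size at most $s$. For any $t>0$, let
$$H=XX^T,\qquad\tilde H=X(I+tD)X^T.$$
These matrices agree on $T^c\times T^c$. So we can define $H'$ to equal $\tilde H$ on $\tilde S^c\times\tilde S^c$ and $H$ elsewhere, and it then also equals $H$ on $S^c\times S^c$. Both explanations can produce $H'$, and hence the same $W$ for every $\Sigma$. In part 2, the matrices $H,\tilde H,H'$ share a diagonal, so all positions are undominated.

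**Necessity in part 3.** Use the same $H,\tilde H,S,\tilde S$ as in part 2. We have $H_{ii}=\|x_i\|^2\ne0$ and $S\triangle\tilde S=T$. Eq. (4) gives conditions 1 and 2 of Theorem 3.4. So some covariance makes the two Nash equilibrium networks equal.

In all three parts, the parameters differ by $tD$, and $t$ is arbitrary. ∎

*Proof of Corollary 4.4.* The support of a nonzero $Xu$ is a union of communities, so $\kappa(X)=n_{\min}$. The spanning argument above shows that $\kappa^\circ(X)\ge\kappa(X)$ for every $X$. Let $T$ be a smallest community, with index $a$, and let $b\neq a$ index another. Then $D=e_ae_b^T+e_be_a^T$ satisfies (4), so $\kappa^\circ(X)=n_{\min}$. ∎

*Proof of Corollary 4.5.* Applying the hypothesis to $D=uu^T$ shows that each row almost surely avoids any fixed proper subspace. So any $d$ rows are linearly independent, and $\kappa(X)=n-d+1$.

Fix $T$ and let $\ell=n-|T|$. If $\ell\ge d$, only $D=0$ satisfies (4). If $\ell<d$, the conditions with $i,j\notin T$ impose $\binom{\ell+1}2$ independent linear constraints on $D$.

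Now reveal the rows in $T$ one at a time. While the solution space is nonzero, fix a nonzero element of it. That element almost surely violates the next constraint $x_i^TDx_i=0$, so the dimension drops by one. The final dimension is
$$\max\Big\{0,\ \tbinom{d+1}2-\tbinom{\ell+1}2-(n-\ell)\Big\}=\max\Big\{0,\ \tbinom{d+1}2-n-\tbinom\ell2\Big\}.$$
Since $n\ge d$, this formula also gives the correct value, zero, for $\ell\ge d$. It holds almost surely for all of the finitely many sets $T$, and the result follows. ∎

### A.5 Proof of Theorem 5.1

If $d\le n-2$, the kernel of $X^T$ has dimension at least two. It contains no $e_i$, because $X$ has no zero row. So it is not contained in the span of two coordinate vectors, and a generic element has at least three nonzero entries.

Fix $S$, and let $H=X\Theta X^T$. By (3), $G\mathbf 1_S=-H'u$. So Algorithm 1 succeeds whenever $G$ is invertible. By Lemma A.1 and Proposition 3.2, $\det G$ is a rational function of $\Sigma$ with no poles on the positive definite cone. Its zero set has measure zero unless it vanishes identically. Since there are finitely many sets $S$, it suffices to find one $\Sigma$ with $\det G\ne0$ for this $S$.

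Relabel so that $u_1u_2u_3\ne0$. Let $N$ be the adjacency matrix of the graph with a triangle on $\{1,2,3\}$ and an edge $\{1,i\}$ for each $i\ge4$. Apply Lemma A.3 with $Y^*=0$ and
$$(\Psi_\tau)_{ij}=Y_{ij}-\tau^{n+1-i}N_{ij}.$$
The resulting equilibria have $W_{ij}=\tau^{n+1}N_{ij}$ for $i\neq j$. Since $J_ke_k=0$, Lemma A.2 gives
$$\frac{a_k}{2\tau^{n+1-k}}=\tau^kJ_kNe_k\to Ne_k.$$
Divide column $k$ of $G$ by $2\tau^{n+1-k}$. The rescaled matrix converges to the matrix $G_0$ given by
$$(G_0z)_i=\sum_jN_{ij}(z_i+z_j)u_j.$$

Suppose $G_0z=0$. Each row $i\ge4$ gives $z_i=-z_1$, so the edges $\{1,i\}$ contribute nothing to row $1$. Put $p_{ij}=(z_i+z_j)u_iu_j$. Multiplying the first three rows by $u_1,u_2,u_3$ gives
$$p_{12}+p_{13}=p_{12}+p_{23}=p_{13}+p_{23}=0.$$
Hence $p_{12}=p_{13}=p_{23}=0$. This forces $z_1=z_2=z_3=0$, and so $z=0$. Thus $G_0$ is invertible, and so is $G$ for small $\tau$. ∎

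### A.6 Proof of Proposition 5.3

For $v\in\mathbb R^n$, let $\operatorname{Dec}(v)$ be a minimizer of $\|v-Xb\|_0$ over $b\in\mathbb R^d$.

**Lemma A.4 (Row and column decoding).** Let $V\in\mathbb R^{n\times d}$ have $j$th row $\operatorname{Dec}(H'e_j)^T$. Let $\hat\Theta$ have $\ell$th column $\operatorname{Dec}(Ve_\ell)$. If $S$ contains less than half of the support of every nonzero vector $Xu$, then $\hat\Theta=\Theta$. In particular, this holds if $2|S|<\kappa(X)$. The decoder uses $n^{O(d)}$ arithmetic operations.

*Proof.* Suppose $v$ agrees with $Xb^*$ outside $S$. For $b\ne b^*$, let $U$ be the support of $X(b-b^*)$. Then
$$\|v-Xb\|_0-\|v-Xb^*\|_0\ge|U\setminus S|-|U\cap S|>0.$$
So $\operatorname{Dec}(v)=b^*$.

For $j\notin S$, the vector $H'e_j$ agrees with $X\Theta x_j$ outside $S$. Hence row $j$ of $V$ is $x_j^T\Theta$. It follows that $Ve_\ell$ agrees with $X\Theta e_\ell$ outside $S$, and the second round returns $\Theta e_\ell$.

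For the running time, the rows on which a minimizer fits $v$ must span $\mathbb R^d$. Otherwise, we could move $b$ orthogonally to those rows and fit one more. So it suffices to try all sets of $d$ independent rows. In a block model, $\operatorname{Dec}$ takes the most frequent value in each community. ∎

*Proof of Proposition 5.3.* The zero set of a nonzero $Xu$ consists of all rows in some subspace spanned by at most $d-1$ rows. So there are at most $(n+1)^{d-1}$ possible supports $U$, each of size at least $\kappa(X)$. For each of them, $|U\cap S|$ is hypergeometric with mean at most $(1/2-\eta)|U|$. Hoeffding's inequality for sampling without replacement [Hoe63] gives
$$\Pr\big[|U\cap S|\ge|U|/2\big]\le e^{-2\eta^2|U|}.$$
A union bound and Lemma A.4 prove part 1.

For part 2, draw $(S,\tilde S)$ uniformly among pairs of $s$-element sets with union $[n]$. Both marginals are uniform, and the two complements are disjoint. Let $H'$ equal $X\Theta X^T$ on $S^c\times S^c$, equal $X\tilde\Theta X^T$ on $\tilde S^c\times\tilde S^c$, and vanish elsewhere.

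Under $\Theta$, the strategic set $S$ samples $\tilde S$ from its conditional distribution and produces $H'$ as in Section A.4. Under $\tilde\Theta$, the roles are reversed. In both cases, $H'$ has the same distribution, and hence so does $W$. ∎

## B Analysis of the Model Network

We prove Proposition 4.7. Let $m\ge2$ and $h=\mathbf 1_{S_+}+\mathbf 1_{S_-}$. We look for a common equilibrium network of the form
$$W=\alpha_1hh^T+\alpha_2ff^T+3(fg^T+gf^T)+\alpha_3gg^T.$$

**The announced beliefs.** The vectors $f,g,h$ are orthogonal, and each has squared norm $2m$. So $\Sigma h=h$, $\Sigma f=f+g/2$, and $\Sigma g=g+f/2$. By (2),
$$H'=4\alpha_1hh^T+(4\alpha_2+6)ff^T+(12+\alpha_2+\alpha_3)(fg^T+gf^T)+(4\alpha_3+6)gg^T.$$
Put $p=4\alpha_1+4\alpha_2+6$ and $c=-(12+\alpha_2+\alpha_3)$. On the blocks indexed by $S_+,S_-,Q$, including their diagonal entries, $H'$ takes the constant values
$$\begin{bmatrix}p&p-(8\alpha_2+12)&-c\\ p-(8\alpha_2+12)&p&c\\-c&c&4\alpha_3+6\end{bmatrix}. \tag{10}$$
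It vanishes elsewhere.

**The misreports.** Let $U$ be a signed permutation matrix with $U\Sigma U^T=\Sigma$, $UWU^T=W$, and $Ue_k=e_\ell$. The map $Z\mapsto UZU^T$ preserves $\operatorname{tr}(Z\Sigma Z)$. It turns the constraint $Ze_k=v$ into the constraint that column $\ell$ equals $Uv$. Hence $J_\ell=UJ_kU^T$. Since $w_\ell=Uw_k$, we obtain $a_\ell=Ua_k$.

We apply this to three kinds of symmetry:

- permutations within $S_+$, $S_-$, and $Q$;
- sign changes of coordinates outside the first two communities;
- the map that swaps $S_+$ with $S_-$ and negates the coordinates in $Q$, which sends $(f,g,h)$ to $(-f,-g,h)$.

It follows that there are numbers $b_0,b_1,b_2$ such that, for $k\in S_\pm$,
$$a_{k;j}=\begin{cases}b_0&j\in S_\pm\setminus\{k\},\\ b_1&j\in S_\mp,\\ \pm b_2&j\in Q,\\0&\text{otherwise.}\end{cases}$$
Each $b_i$ is an affine function of $(\alpha_1,\alpha_2,\alpha_3)$, because $a_k$ is linear in $W$.

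For $k\in S_\pm$, we have $\Sigma_{kk}=1$. Inverting $\Sigma$ on the span of $f$ and $g$ gives $(\Sigma^{-1})_{kk}=1+1/(6m)$. By Lemma A.1, $\|J_k-\Pi_k\|\le1/(6m)$. Also, $\|w_k\|\le2\sqrt m\max_{i,j}|W_{ij}|$. So for fixed $(\alpha_1,\alpha_2,\alpha_3)$, we have $\|a_k-2\Pi_kw_k\|\to0$ as $m\to\infty$. Therefore the affine functions converge coefficientwise:
$$b_0\to2(\alpha_1+\alpha_2),\qquad b_1\to2(\alpha_1-\alpha_2),\qquad b_2\to6.$$

**Matching the two explanations.** Consider the three linear equations
$$b_0=0,\qquad b_1=8\alpha_2+12,\qquad b_2=2c. \tag{11}$$
As $m\to\infty$, they converge to
$$\alpha_1+\alpha_2=0,\qquad\alpha_1-5\alpha_2=6,\qquad\alpha_2+\alpha_3=-15.$$
This system is nonsingular, with solution $(1,-1,-14)$. So for all large $m$, the system (11) has an exact solution, and these solutions converge to $(1,-1,-14)$.

Fix this solution, and add $\sum_{k\in S_+}A_k$ to $H'$. By (10) and (11), the whole first community block becomes $p$. The block $S_+\times Q$ changes from $-c$ to $c$, which matches $S_-\times Q$.

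Now add $\sum_{k\in S_-}A_k$ to $H'$ instead. The first community block again becomes $p$. The block $S_-\times Q$ changes from $c$ to $-c$, which matches $S_+\times Q$. Hence
$$H'+\sum_{k\in S_\pm}A_k=X\Theta_\pm X^T,\qquad\Theta_\pm=\begin{bmatrix}p&\pm c\\\pm c&4\alpha_3+6\end{bmatrix}\oplus0_{K-2}.$$
By Proposition 3.2, $W$ is the Nash equilibrium network for both $(\Theta_+,S_+)$ and $(\Theta_-,S_-)$. Finally, $(p,\,c,\,4\alpha_3+6)\to(6,3,-50)$, as claimed. ∎
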